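# Bounded Pontryagin Extremals and the Completeness of Symbolic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic model is complete if, up to a prescribed error, it can enforce every specification that the original system can. We give necessary and sufficient conditions for completeness without assuming stability. The setting is that of $C^2$ discrete-time systems on a compact region, with inputs that range over a convex body and act nondegenerately. The standard sound grid model of mesh $\delta$ is complete with error $O(\delta)$ if and only if the system has no nonzero bounded Pontryagin costate of one of three types. Otherwise its error is at least $c\sqrt\delta$ for every small $\delta$. When the state Jacobian is invertible, we also dispense with the grid and the rate. All $C^1$-small perturbations of the system, extended by one freely assigned state, have finite models reproducing their trajectories to every precision if and only if there is no bounded bi-infinite extremal. The extension is unnecessary for fully actuated systems of dimension at least two with inputs in a ball. We apply the criterion to polynomial systems from the data-driven literature, and exhibit an open set of fully actuated polynomial systems for which no finite model is accurate beyond a fixed precision.

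## 1. Introduction

Abstraction-based control replaces a continuous-space system by a finite one, solves the synthesis problem there, and carries the controller back. A *sound* abstraction guarantees that this controller works, and sound grid abstractions exist without stability assumptions [ZPMT12, RWR17]. When synthesis fails, however, soundness does not tell us whether the task is infeasible. That requires a *complete* abstraction [SAG+26].

The classical route to completeness is incremental stability [PGT08]. Unstable plants are treated through a feedback interface [Tab08, GP09]. Samari, Zaker and Lavaei [SZL24] showed how to learn such an interface for polynomial systems from two trajectories. Their completeness argument lets the interface use whatever input it needs. With bounded inputs, a trajectory that saturates the actuator leaves no authority for correcting quantization errors, a difficulty already noted in [PGT08]. We determine when this authority can be recovered by moving to a nearby trajectory.

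**Related Literature.** Without incremental stability, completeness is usually obtained by comparing the abstraction with a modified plant. Liu [Liu17] adds a disturbance, and Adimoolam [Adi14] trims the input set of a linear system. Saoud et al. [SMM+26] treat monotone systems and lower-closed specifications, again relative to a perturbed plant. Unstable systems need not have approximately bisimilar countable models [PT09]. To our knowledge, no necessary and sufficient condition was available for completeness relative to the plant itself with its own input bounds.

The closest mathematical precedents concern shadowing for diffeomorphisms without inputs. Lipschitz shadowing is equivalent to structural stability [PiT10], through Mañé's transversality criterion [Mañ77]. So are Hölder shadowing with exponent above $1/2$ in the $C^2$ case [Tik15] and $C^1$-robust shadowing [Sak94]. Shadowing can also fail on open sets [BDT00]. For control systems and set-valued maps, hyperbolicity provides sufficient conditions [PR08, Kaw15]. Our condition (O1) below is a constrained, dual form of Mañé's criterion.

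**Original Contributions.** We consider $C^2$ systems with a compact convex input set and the nondegeneracy condition (2.1). Errors are measured uniformly in time, including the initial state.

1. Theorem 3.6 characterizes the systems whose sound grid models are complete with error $O(\delta)$. For all other systems the error is at least $c\sqrt\delta$. The criterion is equivalent to a finite-horizon test.
2. Theorem 3.8 treats arbitrary finite models, with no prescribed rate, when the state Jacobian is invertible. It characterizes when accurate models exist for all $C^1$-small perturbations of the system extended by one auxiliary state. No extension is needed for fully actuated systems of dimension at least two with inputs in a ball.
3. Section 4 shows that both outcomes occur for systems of the form certified in [SZL24]. Their case study has complete models, although it has no accurate bisimilar ones under its input bound. On an open set of other such systems, every finite model fails.

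The positive results use convex duality in the spirit of Robinson's stability theory [Rob76]. The main new ingredient is Lemma 3.5, which moves an extremal onto a finite set without a closing lemma. It combines dense forests [SW16] with local changes of the derivative as in [Fra71]. The open set of counterexamples uses the covering mechanism of blenders [BD96].

## 2. Problem Formulation

### 2.1. Notation

Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $X^r$ is the closed $r$-neighborhood of $X$. We write $\mathbb N=\{0,1,\dots\}$. Two sequences with the same index set are *$\epsilon$-close* if their terms differ by at most $\epsilon$ at every index. The normal cone of the input set $U$ at $u$ is
$$\mathcal N(u)=\{\sigma:\langle\sigma,u'-u\rangle\le0\text{ for all }u'\in U\}.$$

### 2.2. Discrete-Time Control Systems

**Definition 2.1 (System).** A system is given by
$$\Sigma:\quad x^+=f(x,u),\qquad x\in\mathbb R^n,\quad u\in U,$$
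where $f$ is $C^2$ on $\mathbb R^n\times\mathbb R^m$ and $U\subset\mathbb R^m$ is compact and convex with nonempty interior. We fix a compact region $X$ and a closed ball $\Omega\supset X^3$. On $\Omega\times U$, let $L\ge2$ bound $\|Df\|$ and let $K\ge1$ bound $\|D^2f\|$. We assume that, for some $\beta>0$,
$$\|f(x,u)-f(x,u')\|\ge\beta\|u-u'\|\qquad(x\in\Omega,\ u,u'\in U).\tag{2.1}$$

Condition (2.1) holds for input-affine systems whose input matrix has full column rank. It can always be arranged by storing the last input in the state.

The $C^1$ distance between systems is measured on $\Omega\times U$. Perturbed systems are always $C^2$. Small perturbations inherit (2.1) and have their own constants $L,K,\beta$.

**Definition 2.2 (Extension).** The system $\Sigma^\sharp$ consists of $\Sigma$ and the scalar equation $y^+=u^0$, with $|u^0|\le1$. Its region is $X^\sharp=X\times\{0\}$.

Perturbations of $\Sigma^\sharp$ may couple the plant weakly to this auxiliary state.

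### 2.3. Symbolic Models

**Definition 2.3 (Sound Model).** A *sound $\delta$-model*, with $0<\delta\le1$, consists of a locally finite $\delta$-dense set $\hat X\subset\mathbb R^n$, a finite $\delta$-dense set $\hat U\subset U$, and successor sets satisfying
$$\hat X\cap\mathbb B\big(f(\hat x,\hat u),(L+1)\delta\big)\subseteq\hat F(\hat x,\hat u)\subseteq\hat X\cap\mathbb B\big(f(\hat x,\hat u),(L+3)\delta\big)\tag{2.2}$$
for $\hat x\in\hat X\cap\Omega$ and $\hat u\in\hat U$.

Only the finitely many states in $\Omega$ will be used. A *controller* selects an initial state and then chooses inputs causally, while an adversary chooses successors.

If $x\in\Omega$ and $\|x-\hat x\|\le\delta$, every grid point within $\delta$ of $f(x,\hat u)$ belongs to $\hat F(\hat x,\hat u)$. A controller for the model therefore runs on the plant through a quantizer, with error $\delta$. This is the usual soundness argument [RWR17].

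### 2.4. Completeness

**Definition 2.4 (Complete Model).** A sound model is *$\epsilon$-complete on $X$*, with $0<\epsilon\le1$, if for every finite or forward-infinite trajectory of $\Sigma$ in $X$ there is a controller all of whose runs are $\epsilon$-close to it.

Equivalently, whenever the plant can satisfy a specification, meaning an arbitrary set of sequences in $X$, the model can enforce its $\epsilon$-neighborhood. The next notion places no restriction on how the model is built.

**Definition 2.5 (Faithful Graph).** A finite directed graph with vertex labels in $\mathbb R^n$ is *$\epsilon$-faithful on $X$* if:

- every trajectory in $X$ is $\epsilon$-close to the label sequence of a path;
- the label sequence of every path is $\epsilon$-close to a trajectory of $\Sigma$.

**Remark 2.6 (Completeness Implies Faithfulness).** An $\epsilon$-complete sound $\delta$-model yields a $(2\epsilon+\delta)$-faithful graph. Its vertices are the nonempty sets $S\subset\hat X\cap X^\epsilon$ of diameter at most $2\epsilon$, each labeled by one of its points. Draw an edge $S\to S'$ if each $\hat x\in S$ has an input with $\hat F(\hat x,\hat u)\subset S'$. The reachable sets of a tracking controller form a path, and soundness realizes every path on the plant.

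### 2.5. Data-Driven Symbolic Models

Suppose $f(x,u)=A\mathcal M(x)+Bu$, with a known vector $\mathcal M$ of monomials and unknown $A,B$. One recorded trajectory gives
$$\mathcal O^+=[A\ \ B]\,\mathcal Z+\mathcal W.$$
Here $\mathcal O^+$ collects the successors, $\mathcal Z$ collects the vectors $(\mathcal M(x_k),u_k)$, and the noise satisfies $\|\mathcal W\|\le\bar w$.

If $\mathcal Z$ has full row rank, least squares recovers $[A\ \ B]$ within $\bar w/\sigma_{\min}(\mathcal Z)$. This rank condition is stronger than the one in [SZL24]. The estimate $f_{\rm LS}$ is within
$$\delta_{\rm data}=\frac{\bar w}{\sigma_{\min}(\mathcal Z)}\max_{\Omega\times U}\|(\mathcal M(x),u)\|$$
of $f$, and the parameter bound also supplies a valid $L$. For $\delta_{\rm data}\le\delta\le1$, the sets $\hat X\cap\mathbb B(f_{\rm LS}(\hat x,\hat u),(L+2)\delta)$ satisfy (2.2). Sound models are thus available from data, and their completeness is what remains to be settled.

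> **Problem 2.7.** Determine, from the dynamics and the input bounds, when sound models are complete and when accurate finite models of any kind exist.

## 3. Extremal-Based Framework

Along a sequence $(x_k,u_k)$, write $J_k=\partial_xf(x_k,u_k)$ and $G_k=\partial_uf(x_k,u_k)$.

**Definition 3.1 (Obstruction).** An *extremal* is a trajectory in $X$ together with costates $p_k\in\mathbb R^n$ such that
$$p_k=J_k^\top p_{k+1},\qquad G_k^\top p_{k+1}\in\mathcal N(u_k).\tag{3.1}$$
It is *singular* if $G_k^\top p_{k+1}=0$ for all $k$. An *obstruction* is an extremal with $0<\sup_k\|p_k\|<\infty$ that has one of the following types:

- **(O1)** it is indexed by $\mathbb Z$;
- **(O2)** it is indexed by $\mathbb N$, and $p_0=0$;
- **(O3)** it is indexed by $\mathbb N$ and is singular.

Type (O3) is a failure of stabilizability. The other two can arise from saturation even in fully actuated systems.

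The systems $\Sigma$ and $\Sigma^\sharp$ have the same obstructions, because (3.1) forces the $y$-component of the costate to vanish.

For an integer $N\ge1$, consider two tests.

- **(T1)** Every extremal on $\{0,\dots,2N\}$ satisfies $\|p_N\|\le\frac14(\|p_0\|+\|p_{2N}\|)$.
- **(T2)** Every singular extremal on $\{0,\dots,N\}$ satisfies $\|p_0\|\le\frac14\|p_N\|$.

**Lemma 3.2 (Finite-Horizon Tests).** Test (T1) excludes (O1) and (O2), and test (T2) excludes (O3). Conversely, if (O1) and (O2) are absent, then for all large $N$, test (T1) holds on $X^{1/N}$ for every system within $C^1$ distance $1/N$ of $\Sigma$. The same is true of (T2) if (O3) is absent.

*Proof.* Given an obstruction, put $S=\sup_j\|p_{jN}\|$. The relevant test gives $S\le S/2$. Hence $S=0$, and (3.1) makes every $p_k$ zero, a contradiction.

For the converse, suppose (T1) fails for a sequence $N\to\infty$, with systems and regions converging to $\Sigma$ and $X$. Normalize the offending extremals so that $\|p_N\|=1$. Then $\|p_0\|,\|p_{2N}\|<4$. Let $S_N=\max_k\|p_k\|$ be attained at $k_N$. All limits below are along subsequences.

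If $S_N$ is bounded, centering time at $N$ and passing to the limit gives (O1). Otherwise divide the costates by $S_N\to\infty$. Since $S_N\le4(L+1)^{2N-k_N}$, we have $2N-k_N\to\infty$. If $k_N\to\infty$, centering at $k_N$ gives (O1). If $k_N$ is bounded, the limit is of type (O2).

If (T2) fails, normalize so that $\|p_0\|=1$ and $\|p_N\|<4$. If the maxima $S_N$ are bounded, the limit is of type (O3). Otherwise $N-k_N\to\infty$. Dividing by $S_N$ and starting at $k_N$ again gives (O3). ∎

An *$r$-trajectory* is a sequence with $x_k\in X^r$, $u_k\in U$ and $\|x_{k+1}-f(x_k,u_k)\|\le r$. The next lemma solves the linearized equations along such sequences, using only admissible input directions.

**Lemma 3.3 (Bounded Solutions).** If (T1) holds, there are $M,r>0$ with the following property. For every finite or forward-infinite $r$-trajectory and all $w_k$ with $\|w_k\|\le1$, there are $v_k\in\mathbb B(0,M)$ and $u_k'\in U$ such that
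$$v_{k+1}=J_kv_k+MG_k(u_k'-u_k)+w_k.\tag{3.2}$$

*Proof.* For arbitrary vectors $p_k$, define
$$q_k=p_k-J_k^\top p_{k+1},\qquad g_k=\max_{u\in U}\langle p_{k+1},G_k(u-u_k)\rangle\ge0.$$
These quantities all vanish exactly when (3.1) holds.

Consider the compact set of trajectories on $\{0,\dots,2N\}$ in $X$, paired with unit vectors $(p_0,\dots,p_{2N})$. Where all $q_k$ and $g_k$ vanish, we have $p_{2N}\ne0$, so (T1) gives $\|p_N\|<\frac13(\|p_0\|+\|p_{2N}\|)$. By compactness, for some $M_1$,
$$\|p_N\|\le\tfrac13(\|p_0\|+\|p_{2N}\|)+M_1\sum_{k<2N}(\|q_k\|+g_k),\tag{3.3}$$
with strict inequality on this compact set. By continuity and homogeneity, (3.3) holds for all vectors $p_k$ along all $r$-trajectories when $r$ is small.

Now take an $r$-trajectory on $\{0,\dots,T\}$ and vectors with $p_0=0$. Set $q_T=p_T$ and
$$\mathcal E=\sum_{k\le T}\|q_k\|+\sum_{k<T}g_k.$$
Apply (3.3) around each $jN$ with $j\ge1$ and $(j+1)N\le T$. There is at most one further positive multiple $jN\le T$. For it, the recursion $\|p_k\|\le L\|p_{k+1}\|+\|q_k\|$ gives $\|p_{jN}\|\le L^N\mathcal E$. Summing yields $\sum_j\|p_{jN}\|\le3(2M_1+L^N)\mathcal E$. The same recursion bounds the intermediate indices. Hence
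$$\sum_k\|p_k\|\le M\mathcal E,\tag{3.4}$$
with $M$ independent of $T$ and of the sequence.

If (3.2) had no solution, strict separation would give $p_1,\dots,p_T$ with
$$\max_{\|v_k\|\le M,\ u_k'\in U}\ \sum_{k<T}\big\langle p_{k+1},\,J_kv_k+MG_k(u_k'-u_k)+w_k-v_{k+1}\big\rangle<0.$$
This maximum equals $M\mathcal E+\sum_k\langle p_{k+1},w_k\rangle$, which is nonnegative by (3.4). A diagonal argument handles infinite sequences. ∎

For the converse results we need a separated set that passes close to every long segment. Such sets are called dense forests [SW16]. We use a colored version at a fixed resolution.

**Lemma 3.4 (Colored Forest).** Given a dimension $d$, finitely many colors and $\eta\in(0,1)$, there are $R>0$ and a colored set $\mathcal D\subset\mathbb R^d$ such that distinct points are at least $1$ apart, and every segment of length $R$ passes within $\eta$ of a point of each color.

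*Proof.* On the torus $(\mathbb R/2R\mathbb Z)^d$, take an independent unit-intensity Poisson process for each color. Delete every point that has another point within distance $1$.

Fix a center and a color. With a probability $\pi>0$ independent of large $R$, the ball of radius $\eta/2$ contains a point of that color and the concentric ball of radius $2$ contains no other point. That point survives.

A segment of length $R$ carries $\lfloor R/4\rfloor$ centers spaced $4$ apart, and their events are independent. All of them fail with probability $(1-\pi)^{\lfloor R/4\rfloor}$. Polynomially many segments, in terms of $R$, approximate all segments of length $R$ within $\eta/2$. For large $R$, a union bound therefore gives a suitable configuration. Lift it periodically to $\mathbb R^d$. ∎

We next normalize an obstruction. Since $p_{k+1}=0$ implies $p_k=0$, deleting an initial segment and shifting time leaves one of three cases:

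- the index set is $\mathbb Z$ and no costate vanishes;
- the index set is $\{-1,0,\dots\}$ and only $p_{-1}$ vanishes;
- the index set is $\mathbb N$, the extremal is singular, and no costate vanishes.

Set $\nu_k=p_k/\|p_k\|$, taking any unit vector if $p_k=0$. Set $\lambda_k=\|p_k\|/\|p_{k+1}\|\in[0,L]$. Then $J_k^\top\nu_{k+1}=\lambda_k\nu_k$.

**Lemma 3.5 (Flattening an Obstruction).** Suppose $\Sigma$ has an obstruction, normalized as above. Let $f,X,U$ refer to either

- **(I)** the extension $\Sigma^\sharp$; or
- **(II)** $\Sigma$ itself, provided $m=n\ge2$ and $U$ is the unit ball.

There is a constant $C$ such that, for every small $\eta>0$, some $\tilde f$ within $C^1$ distance $C\eta$ of $f$ has a trajectory $\zeta_k=(a_k,\bar u_k)$ in $X^\eta$, on the same index set, with these properties.

1. The $\zeta_k$ take finitely many values, and $\zeta_k=\zeta_l$ implies $k\equiv l\pmod n$. The map $\tilde f$ is affine on disjoint balls around these values.
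2. There are unit vectors $\hat\nu_k$, numbers $\hat\lambda_k\ge0$ and normals $\sigma_k\in\mathcal N(\bar u_k)$ with
$$D\tilde f(\zeta_k)^\top\hat\nu_{k+1}=(\hat\lambda_k\hat\nu_k,\ \sigma_k).\tag{3.5}$$
All terms of (3.5) are determined by $\zeta_k$. In the singular case, $\sigma_k=0$.
3. We have $|\hat\lambda_k-\lambda_k|\le C\eta$, and
$$\hat\lambda_k\le e^{-\eta}\lambda_k\quad(k<0),\qquad\hat\lambda_k\ge e^{\eta}\lambda_k\quad(k\ge0).\tag{3.6}$$

In case (I), each $\hat\nu_k$ has zero $y$-component, $|\bar u_k^0|<1$, and the $x$-components of the affine pieces do not depend on $y$ or $u^0$.

*Proof.* Constants denoted by $C$ do not depend on $\eta$. A scale $h$ is chosen last, small in terms of $\eta$. The constants in $O(h)$ and $O(h^2)$ may depend on $\eta$, but not on $k$.

*Step 1: Colors.* Round $\nu_k$ to a point $\hat\nu_k$ of a finite $\eta$-net of the unit sphere of $\mathbb R^n$. For $k<0$, round $e^{-\eta}\lambda_k$ down to a multiple $\hat\lambda_k$ of $\eta$. For $k\ge0$, round $e^\eta\lambda_k$ up. This gives property 3. Assign to time $k$ the color $(\hat\nu_k,\hat\lambda_k,k\bmod n)$, and take $\mathcal D$ and $R$ from Lemma 3.4.

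*Step 2: Moving to the forest.* From the state $x_k$, draw a segment of length $Rh$. Draw it in the $y$-direction in case (I), and orthogonally to $\nu_k$ in case (II). Choose $a_k\in h\mathcal D$ within $\eta h$ of this segment, with the color of time $k$. Then $a_k-x_k=O(h)$.

We claim that there are $\bar u_k\in U$ and $\sigma_k\in\mathcal N(\bar u_k)$ with
$$\|f(a_k,\bar u_k)-a_{k+1}\|\le C\eta h,\qquad\bar u_k-u_k=O(h),\qquad\sigma_k-G_k^\top\nu_{k+1}=O(h).\tag{3.7}$$

In case (I), keep the plant input and let $\bar u^0_k$ be the $y$-coordinate of $a_{k+1}$. Take $\sigma_k=G_k^\top\nu_{k+1}$. The plant coordinates have moved by at most $\eta h$, so (3.7) follows.

In case (II), condition (2.1) gives $\|G_k^{-1}\|\le1/\beta$. Thus the extremal is not singular, $\|u_k\|=1$, and $G_k^\top\nu_{k+1}=\mu_ku_k$ with $\beta\le\mu_k\le L$. Put $v_k=a_k-x_k$ and $\omega_k=G_k^{-1}(v_{k+1}-J_kv_k)=O(h)$. Then
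$$\mu_k|\langle u_k,\omega_k\rangle|=|\langle\nu_{k+1},v_{k+1}\rangle-\lambda_k\langle\nu_k,v_k\rangle|\le(1+L)\eta h.$$
So $u_k+\omega_k$ is within $C\eta h+O(h^2)$ of the unit sphere. Let $\bar u_k$ be its radial projection onto the sphere, and let $\sigma_k=\mu_k\bar u_k$. Taylor's formula gives (3.7).

*Step 3: Separation.* Only finitely many pairs $(a_k,a_{k+1})$ occur. For each pair, choose one time at which it occurs, and use that time's $\bar u_k,\sigma_k$ at all its occurrences.

Distinct pairs give points $\zeta_k=(a_k,\bar u_k)$ at least $h/(2L)$ apart. This is clear if $a_k\ne a_l$. Otherwise $\|a_{k+1}-a_{l+1}\|\ge h$, and (3.7) gives $L\|\bar u_k-\bar u_l\|\ge h-2C\eta h\ge h/2$.

*Step 4: Perturbation.* A forest point determines its color. Hence
$$\ell_k=(\hat\lambda_k\hat\nu_k,\sigma_k)-Df(\zeta_k)^\top\hat\nu_{k+1}$$
depends only on the pair $(a_k,a_{k+1})$. Evaluating it at the chosen time gives $\|\ell_k\|\le C\eta$. Define the affine map
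$$\phi_k(\zeta)=a_{k+1}+\big(Df(\zeta_k)+\hat\nu_{k+1}\ell_k^\top\big)(\zeta-\zeta_k).$$
Its derivative satisfies (3.5).

Let $\rho=h/(10L)$. The distinct balls $\mathbb B(\zeta_k,2\rho)$ are disjoint, and on each of them
$$\|\phi_k-f\|\le C\eta h,\qquad\|D\phi_k-Df\|\le C\eta.$$
Fix a smooth cutoff $\chi$ equal to $1$ on $\mathbb B(0,1)$ and supported in $\mathbb B(0,2)$. Summing over distinct pairs, set
$$\tilde f(\zeta)=f(\zeta)+\sum\chi\big((\zeta-\zeta_k)/\rho\big)\big(\phi_k(\zeta)-f(\zeta)\big).$$
Since $h/\rho=10L$, the $C^1$ distance from $f$ is at most $C\eta$. Properties 1 and 2 hold by construction. In case (I), the $y$- and $u^0$-components of $\ell_k$ vanish, which gives the last assertion. ∎

We can now characterize completeness. Put
$$c=\big[K\big(1+(L+4)^2/\beta^2\big)\big]^{-1/2}.$$

**Theorem 3.6 (Complete Symbolic Models).** For a system as in Definition 2.1, the following are equivalent.

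- **(a)** There is no obstruction in $X$.
- **(b)** Tests (T1) and (T2) hold for some $N$.
- **(c)** There are $C,\delta_0>0$ such that every sound $\delta$-model with $\delta\le\delta_0$ is $C\delta$-complete on $X$.
- **(d)** For some $\delta\le c^2$, some sound $\delta$-model is $c\sqrt\delta$-complete on $X$.
- **(e)** For some $r\in(0,1]$, every system within $C^1$ distance $r$ of $\Sigma^\sharp$ has, for each $\epsilon\in(0,1]$, a sound $\delta$-model with $\delta\le\epsilon$ that is $\epsilon$-complete on $(X^\sharp)^r$.

*Proof.* Lemma 3.2 gives (a)⇔(b), and (c)⇒(d) is immediate.

**(b)⇒(c).** Fix a trajectory in $X$. All constants below are independent of it. We first create an input margin and then use it for feedback.

Choose a ball $\mathbb B(u^\circ,r_U)\subset U$ and put $\alpha=1/(L\operatorname{diam}U)$. Lemma 3.3, with $w_k=\alpha G_k(u^\circ-u_k)$, gives
$$v_{k+1}=J_kv_k+G_kd_k,\qquad\|v_k\|\le M,\qquad d_k=M(u_k'-u_k)+\alpha(u^\circ-u_k).$$
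By convexity,
$$\mathbb B(u_k+sd_k,\ s\alpha r_U)\subset U\qquad\text{for }0\le s\le1/(M+\alpha).\tag{3.8}$$

By (T2) and compactness, there is $M_2$ such that every solution of $p_k=J_k^\top p_{k+1}$ on a block of $N$ steps satisfies
$$\|p_0\|\le\tfrac12\|p_N\|+M_2\sum_{k<N}\|G_k^\top p_{k+1}\|.$$
It follows that the linearized system can steer any error $e$ into $\mathbb B(0,\|e\|/2)$ over the block, with inputs $\|\omega_k\|\le M_2\|e\|$. Indeed, a vector $p_N$ separating the reachable set from this ball would violate the inequality.

Select these inputs at the start of each block, and use zero in a final incomplete block. Consider
$$e_{k+1}=J_ke_k+G_k\omega_k+\xi_k,\qquad\|e_0\|\le\Delta,\quad\|\xi_k\|\le\Delta.\tag{3.9}$$
At block boundaries, $\|e_{(j+1)N}\|\le\frac12\|e_{jN}\|+NL^N\Delta$. Thus this causal rule gives $\|e_k\|,\|\omega_k\|\le C_1\Delta$ for a constant $C_1$.

Take $\Delta=(2L+4)\delta$ and $s=C_1\Delta/(\alpha r_U)$. Define $e_k=\hat x_k-x_k-sv_k$, and start at a grid point with $\|e_0\|\le\delta$. Apply an input $\hat u_k\in\hat U$ within $\delta$ of $u_k+sd_k+\omega_k$.

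Suppose (3.9) has held up to time $k$. For small $\delta$, the desired input belongs to $U$ by (3.8), so $\hat u_k$ exists. By (2.2) and Taylor's formula, every successor satisfies the recursion in (3.9) with
$$\|\xi_k\|\le(L+3)\delta+L\delta+O(\delta^2)\le\Delta.$$
By induction, $\|\hat x_k-x_k\|\le sM+C_1\Delta=C\delta$ at all times.

**(d)⇒(a).** Put $\epsilon=c\sqrt\delta$, so that $\delta\le\epsilon\le1$. Given an obstruction and an index $i$, take a controller that tracks its trajectory from time $i$.

Let the adversary choose a grid point within $\delta$ of
$$f(\hat x_k,\hat u_k)-2\delta\,p_{k+1}/\|p_{k+1}\|,$$
omitting the second term if $p_{k+1}=0$. This is allowed by (2.2), since $L+1\ge3$.

Write $e_k=\hat x_k-x_k$. Since $\|e_k\|,\|e_{k+1}\|\le\epsilon$, condition (2.1) gives
$$\|\hat u_k-u_k\|\le(L+4)\epsilon/\beta.\tag{3.10}$$
By the choice of $c$, the first-order Taylor remainder of $f$ at $(x_k,u_k)$ is at most $\delta/2$. Using (3.1), we obtain
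$$\langle p_{k+1},e_{k+1}\rangle\le\langle p_k,e_k\rangle-\tfrac\delta2\|p_{k+1}\|.$$
Summation gives
$$\frac\delta2\sum_{k=i+1}^j\|p_k\|\le\langle p_i,e_i\rangle+\epsilon\|p_j\|.\tag{3.11}$$
The right side is bounded uniformly in $i,j$. So the costates are summable and tend to zero at each infinite end.

For (O1), let $i\to-\infty$ and $j\to\infty$. For (O2), take $i=0$ and let $j\to\infty$. For (O3), both $p$ and $-p$ satisfy (3.1), and $e_0$ is chosen before the adversary moves. Choose the sign with $\langle p_0,e_0\rangle\le0$ and let $j\to\infty$. In each case all costates vanish, a contradiction.

**(a)⇒(e).** The extension has no obstruction. By Lemma 3.2, all nearby systems pass both tests on a fixed neighborhood of $X^\sharp$. Apply (b)⇒(c) to each of them.

**(e)⇒(a).** Suppose there is an obstruction, and apply Lemma 3.5(I) with $\eta$ small relative to $r$. Define $\pi_0=1$ and $\pi_k=\hat\lambda_k\pi_{k+1}$. By (3.6), $0\le\pi_k\le\|p_k\|/\|p_0\|$. By (3.5), the costates $\pi_k\hat\nu_k$ form an obstruction for $\tilde f$ along $(\zeta_k)$.

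Repeat the proof of (d)⇒(a) for $\tilde f$, with a small fixed $\epsilon$ and any $\delta\le\epsilon$. By (3.10), every step takes place in one of the balls where $\tilde f$ is affine. The Taylor remainder is therefore zero, and (3.11) holds however small $\delta$ is. No such model is $\epsilon$-complete. ∎

**Remark 3.7 (The Exponent $1/2$ Is Sharp).** Take $x^+=x+x^2+u$, $U=[-1,0]$ and $X=\{0\}$. The costate $p_k\equiv1$ is an obstruction. Put $\theta=\sqrt{2(L+4)\delta}$. If $|\hat x-\theta|\le(L+4)\delta$ and $\delta$ is small, the input $\theta-\hat x-\hat x^2$ is admissible. After quantizing it, every successor is again within $(L+4)\delta$ of $\theta$. The best completeness error is thus of order $\sqrt\delta$.

One might hope to avoid obstructions through a different construction of the finite model. The next theorem shows that this cannot be done robustly for type (O1).

**Theorem 3.8 (Arbitrary Finite Models).** Let $\Sigma$ be as in Definition 2.1, with $\partial_xf$ invertible on $X\times U$. The following are equivalent.

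- **(a)** There is no obstruction of type (O1) in $X$.
- **(b)** For some $r\in(0,1]$, every system within $C^1$ distance $r$ of $\Sigma^\sharp$ has an $\epsilon$-faithful graph on $(X^\sharp)^r$ for every $\epsilon>0$.

Moreover, (a) implies (b) with $\Sigma,X$ in place of $\Sigma^\sharp,X^\sharp$. That statement is also equivalent to (a) when $m=n\ge2$ and $U$ is the unit ball.

*Proof.* **Sufficiency.** Invertibility excludes (O2) for $\Sigma$, and hence for $\Sigma^\sharp$. By Lemma 3.2, all systems near either one satisfy (T1) on a fixed neighborhood of the region. It remains to show that (T1) on a region $X$ yields faithful graphs of every precision.

Take a locally finite $\delta$-dense grid and use its points in $X^\delta$ as vertices. Join $\hat x$ to $\hat x'$ if $\|f(\hat x,u)-\hat x'\|\le(L+1)\delta$ for some $u\in U$. Every trajectory in $X$ is $\delta$-close to a path.

Conversely, consider a finite path $(x_k)$ with corresponding inputs $(u_k)$. Put $s=2(L+1)\delta$. For $\|v_k\|\le M$ and $u_k'\in U$, define
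$$w_k=\frac{f\big(x_k+sv_k,\ u_k+sM(u_k'-u_k)\big)-x_{k+1}}{s}-J_kv_k-MG_k(u_k'-u_k).$$
For small $\delta$, we have $sM\le1$ and $\|w_k\|\le\frac12+O(s)\le1$.

Assign to $(v,u')$ the set of solutions of (3.2) for this $w$. By Lemma 3.3 this set is nonempty. It is convex, and the correspondence has closed graph. Kakutani's theorem gives a fixed point, for which $(x_k+sv_k)$ is a trajectory. A diagonal argument treats infinite paths. Hence the graph is $O(\delta)$-faithful.

**Necessity.** Suppose (O1) occurs, and let $r$ be given. Apply Lemma 3.5, in case (I) or (II) as appropriate, with $\eta$ small. By invertibility the $\lambda_k$ are bounded away from zero. Thus all $\hat\lambda_k$ are positive, and the plant-state Jacobians $\tilde J_k$ of the affine pieces are invertible.

*Step 1: A further perturbation in case (I).* By (3.5), $\tilde J_k$ maps the hyperplane $\hat\nu_k^\perp\subset\mathbb R^n$ onto $\hat\nu_{k+1}^\perp$. Near each distinct $\zeta_k$, use a cutoff to add $b_k(u^0-\bar u_k^0)$ to the $x$-component, with a small vector $b_k\in\hat\nu_{k+1}^\perp$. This change is arbitrarily $C^1$-small. It preserves (3.5), the trajectory, and affinity on smaller balls.

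Any $n$ consecutive points $\zeta_k$ are distinct, so their vectors $b_k$ can be chosen independently. For a generic choice, the vectors
$$\tilde J_{k+n-1}\cdots\tilde J_{j+1}b_j,\qquad k\le j<k+n,\tag{3.12}$$
span $\hat\nu_{k+n}^\perp$. Only finitely many blocks occur, so one choice works for all $k$.

*Step 2: Heights.* Call $t_k(z)=\langle\hat\nu_k,z-a_k\rangle$ the height of a state $z$ at time $k$. By (2.1), there is $\epsilon_2\in(0,r/2)$ such that every transition from $\mathbb B(a_k,\epsilon_2)$ to $\mathbb B(a_{k+1},\epsilon_2)$ takes place in the affine ball around $\zeta_k$. For such a transition, (3.5) gives
$$t_{k+1}(z^+)=\hat\lambda_kt_k(z)+\langle\sigma_k,u-\bar u_k\rangle\le\hat\lambda_kt_k(z).\tag{3.13}$$

*Step 3: Climbing trajectories.* We claim the following for a small $\epsilon_1\in(0,\epsilon_2)$. From each point $a_i+t\hat\nu_i$ with $0<t<\epsilon_1$, there is a trajectory satisfying
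$$\|z_k-a_k\|\le\epsilon_2/2,\qquad t_{k+1}(z_{k+1})\ge e^{-\eta/2}\hat\lambda_kt_k(z_k),\tag{3.14}$$
up to and including the first time its height is at least $\epsilon_1$.

In case (I), keep the plant inputs of $(\zeta_k)$. Then (3.13) is an equality. By (3.12), changes of size $O(t)$ in $u^0$ return the plant coordinates to the line through $a_{i+n}$ in direction $\hat\nu_{i+n}$. Repeat this block by block.

In case (II), let $\tilde G_k$ be the input Jacobian of the affine piece, which is invertible. Put
$$\omega_k=\tilde G_k^{-1}\big(e^{-\eta/2}\hat\lambda_k\hat\nu_{k+1}-\tilde J_k\hat\nu_k\big).$$
The input $\bar u_k+t\omega_k$ sends $a_k+t\hat\nu_k$ to $a_{k+1}+e^{-\eta/2}\hat\lambda_kt\,\hat\nu_{k+1}$. It is admissible for small $t>0$, because $\sigma_k$ is a positive multiple of $\bar u_k$ and
$$\langle\sigma_k,\omega_k\rangle=(e^{-\eta/2}-1)\hat\lambda_k<0.$$

In both cases the deviations are $O(\epsilon_1)$ uniformly in time, since there are finitely many affine pieces. This proves the claim.

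*Step 4: Splicing.* By (3.6) and the boundedness of $p$, as $T\to\infty$,
$$\prod_{k=-T}^{-1}\hat\lambda_k\le e^{-\eta T}\frac{\|p_{-T}\|}{\|p_0\|}\to0,\qquad\prod_{k=0}^{T-1}e^{-\eta/2}\hat\lambda_k\ge e^{\eta T/2}\frac{\|p_0\|}{\|p_T\|}\to\infty.\tag{3.15}$$
For each $T$, start a climbing trajectory $\gamma_T$ at time $-T$. Take its positive initial height so small that the height stays below $\epsilon_1$ through time $0$. By (3.14) and (3.15), the height is at least $\epsilon_1$ at some first positive time. Stop there.

Suppose an $(\epsilon_1/4)$-faithful graph exists. Choose a path for each $\gamma_T$. Infinitely many of these paths occupy the same vertex at time $0$. Fix one of them, and let $T'$ be its final time.

Join the past of any other such path to the future of the fixed one. By faithfulness, some trajectory $z$ follows the two corresponding climbing trajectories within $\epsilon_1/2$. It stays within $\epsilon_2$ of $(a_k)$, so (3.13) applies throughout:
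$$\frac{\epsilon_1}{2}\le t_{T'}(z_{T'})\le\epsilon_2\prod_{k=-T}^{T'-1}\hat\lambda_k.$$
The right side tends to zero as $T\to\infty$, a contradiction. ∎

**Remark 3.9 (Verification from Data).** In the setting of Subsection 2.5, let $X$ and $U$ be semialgebraic. For fixed $N$, the assertion that (T1) and (T2) hold for every $(A,B)$ in the uncertainty ball is a first-order sentence over the reals. It is therefore decidable when all coefficients are rational, and it certifies Theorem 3.6(c). By Lemma 3.2, it holds for some $N$ whenever the true system has no obstruction and the ball is small enough. We make no claim about the efficiency of this test.

## 4. Case Studies

The conditions of [SZL24, Theorem 3.4] produce a polynomial feedback $\kappa$ that makes the closed loop linear and stable. The plant then has the form
$$x^+=\Theta x+B\big(u-\kappa(x)\big),\tag{4.1}$$
where $\Theta$ has spectral radius below one. We first give a completeness condition for this class that places no restriction on open-loop instability.

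**Proposition 4.1 (A Sufficient Input Bound).** Consider (4.1) with $B$ of full column rank. Suppose that
$$\psi(x):=\kappa(x)-D\kappa(x)x\in\operatorname{int}U\qquad\text{for all }x\in X.$$
Then there is no obstruction in $X$. Hence all sufficiently fine sound $\delta$-models are $O(\delta)$-complete.

*Proof.* Choose $r_U>0$ with $\mathbb B(\psi(x),r_U)\subset U$ on $X$. Since $x_{k+1}-J_kx_k=B(u_k-\psi(x_k))$, every extremal satisfies
$$\langle p_{k+1},x_{k+1}\rangle-\langle p_k,x_k\rangle=\langle B^\top p_{k+1},u_k-\psi(x_k)\rangle\ge r_U\|B^\top p_{k+1}\|.\tag{4.2}$$
For an obstruction, $(B^\top p_k)$ is therefore summable. Iterating the costate equation and using boundedness gives
$$p_k=-\sum_{j\ge0}(\Theta^\top)^jD\kappa(x_{k+j})^\top B^\top p_{k+j+1}.$$
This excludes (O3) and shows that $(p_k)$ is summable. For (O1) and (O2), the boundary terms vanish when (4.2) is summed. Thus $B^\top p_{k+1}=0$ for all $k$, and so $p=0$. ∎

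**A complete system without accurate bisimilar models.** The case study of [SZL24] is
$$x_1^+=x_1+0.2x_2,\qquad x_2^+=x_2+0.2(x_1^2+u),\qquad|u|\le2.5.$$
Here $\kappa(x)$ is $-x_1^2$ plus a linear function, so $\psi(x)=x_1^2$. Proposition 4.1 gives $O(\delta)$-completeness on every compact subset of $\{x_1^2<2.5\}$.

This conclusion cannot be obtained through bisimulation. On $X=[-1.1,1.1]^2$, no countable model is $0.005$-approximately bisimilar to the plant, whatever interface is used. Here we require that every state of $X$ be related to a model state, and that each move of either side be matched while the plant is in $X$.

To see this, put $\xi=x_1-0.3$, $s=x_2+2\xi$ and
$$P=\{|\xi|\le0.255,\ |s|\le0.51\}.$$
On $P$ we have $0<x_1\le0.555$ and $|x_2|\le1.02$. Moreover,
$$\xi^+=0.6\xi+0.2s,\qquad s^+=\tilde s+0.2u,\qquad\tilde s=s+0.4x_2+0.2x_1^2\in[-1,1].$$
Let $u^*=-2.5$ if $\tilde s\ge0$, and $u^*=2.5$ otherwise. Every input within $0.05$ of $u^*$ keeps the state in $P$.

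In a countable model, two distinct points $x,x'$ of $\{0.3\}\times[-0.5,0.5]$ are related to the same state. Order them so that $e=x'-x$ has $e_2>0$. Through the model, each can answer every move of the other while keeping $\|e\|\le0.01$.

If $u^*=-2.5$, let $x$ move first with $u^*$. Otherwise let $x'$ move first with $u^*$. In both cases the input bound forces $u'\ge u$. Inductively $e_1\ge0$, and
$$e_1^+=e_1+0.2e_2,\qquad0.01\ge e_2^+\ge e_2+0.2(u'-u).$$
Thus $u'-u\le0.05$, and $x$ remains in $P$. But $e_2$ never decreases, so $e_1$ is unbounded, a contradiction. The bisimulation statement of [SZL24, Remark 3.6] therefore does not extend to enforced input bounds, although completeness does hold for this example.

**An open set of systems without accurate finite models.** When $B$ is invertible, every system $A\mathcal M(x)+Bu$ has the form (4.1) with $\Theta=0$. Even in this class, systems with accurate finite models are not dense.

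**Theorem 4.2 (Persistent Failure).** Let $n=m=2$, $X=[-2,2]^2$ and $U=[-1,0]\times[-2,2]$. Let $\mathcal M$ list the nonconstant monomials of degree at most six. There is a nonempty open set of pairs $(A,B)$, with $B$ invertible, for which $x^+=A\mathcal M(x)+Bu$ has no $10^{-3}$-faithful graph on $X$.

*Proof.* Write the state as $(x,y)$, and start from
$$x^+=\big(2-\tfrac54y^2\big)x+\tfrac12y-\Lambda(y^3-y)^2+u_1,\qquad y^+=u_2.$$
For nearby $(A,B)$, the change of state coordinates by $B^{-1}$ gives $x^+=g(x,y)+u_1$ and $y^+=\bar g(x,y)+u_2$, with a $C^1$-close drift. We work in these coordinates, where the precision of the graph is at most $0.002$.

For $j\in\{-1,0,1\}$ and $|x|\le2$, define
$$H_j(x)=\max_{|y-j|\le0.01}g(x,y).$$
Take $\Lambda$ large, and then the neighborhood of $(A,B)$ small. Then:

- all maximizers lie within $0.005$ of $j$;
- $H_0$ is within $0.01$ of $2x$, and $H_{\pm1}$ is within $0.01$ of $\frac34x\pm\frac12$;
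- the difference quotients of $H_0$ are at least $1.9$, and those of $H_{\pm1}$ lie in $[0.7,0.8]$.

The last property follows from the same bounds on $\partial_xg$ over the three strips.

Every sequence $x_{k+1}=H_{j_k}(x_k)$ in $[-1,1]$ extends to a trajectory in $X$: take $u_1=0$ and let $y_k$ be a maximizer. On the other hand, every transition with $|x|\le2$ and $|y-j|\le0.01$ satisfies
$$x^+\le H_j(x).\tag{4.3}$$

Let $\tau_*$ be the fixed point of $H_0$. Put $\tau_0=H_{-1}^{-1}(\tau_*)\in[0.6,0.7]$ and $\tau_{i+1}=H_0^{-1}(\tau_i)$. The $\tau_i$ decrease strictly to $\tau_*$. Since $H_{-1}([-1,1])$ and $H_1([-1,1])$ cover $[-1,1]$, each $\tau_i$ has arbitrarily long backward orbits in $[-1,1]$ under $H_{\pm1}$.

Suppose a faithful graph has $Q$ vertices. Choose $T$ with $0.8^T<\min_{i<Q}(\tau_i-\tau_{i+1})$. For $0\le i\le Q$, let $\gamma_i$ reach $\tau_i$ at time $T$ using $H_{\pm1}$. It then applies $H_0$ a total of $i$ times, $H_{-1}$ once, and $H_0$ forever.

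Two of the corresponding paths, with indices $i<i'$, meet at time $T$. Splicing them gives a trajectory within $0.004$ of $\gamma_{i'}$ up to time $T$, and within $0.004$ of $\gamma_i$ from then on. Hence (4.3) applies at every step.

At time $T$, its first coordinate is at most $\tau_{i'}+0.8^T<\tau_i$. Its deficit relative to $\gamma_i$ is then multiplied by at least $0.7$ once and by at least $1.9$ at every other step. The deficit eventually exceeds $0.004$, a contradiction. ∎

By Remark 2.6, no sound $\delta$-model of these systems is $\epsilon$-complete when $2\epsilon+\delta\le10^{-3}$, even if the dynamics are known exactly.

## 5. Conclusion

For $C^2$ discrete-time systems with convex input bounds and nondegenerate inputs, bounded Pontryagin extremals decide whether sound grid models are complete with error proportional to the mesh. When the state Jacobian is invertible, the bi-infinite ones decide whether accurate finite models exist robustly. Robustness here allows weak coupling to one auxiliary state, which is unnecessary for fully actuated systems of dimension at least two with inputs in a ball. Whether the auxiliary state can be removed in general, particularly for single-input systems, remains open.

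## References

[Adi14] S. A. Adimoolam. Parametrization of completeness in symbolic abstraction of bounded input linear systems. arXiv:1402.3928, 2014.

[BD96] C. Bonatti and L. J. Díaz. Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.* 143, 1996.

[BDT00] C. Bonatti, L. J. Díaz and G. Turcat. Pas de "shadowing lemma" pour les dynamiques partiellement hyperboliques. *C. R. Acad. Sci. Paris* 330, 2000.

[Fra71] J. Franks. Necessary conditions for stability of diffeomorphisms. *Trans. Amer. Math. Soc.* 158, 1971.

[GP09] A. Girard and G. J. Pappas. Hierarchical control system design using approximate simulation. *Automatica* 45, 2009.

[Kaw15] C. Kawan. Uniformly hyperbolic control theory. arXiv:1511.08138, 2015.

[Liu17] J. Liu. Robust abstractions for control synthesis: Completeness via robustness for linear-time properties. *Proc. HSCC*, 2017.

[Mañ77] R. Mañé. Characterizations of AS diffeomorphisms. *Lecture Notes in Math.* 597, 1977.

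[PGT08] G. Pola, A. Girard and P. Tabuada. Approximately bisimilar symbolic models for nonlinear control systems. *Automatica* 44, 2008.

[PiT10] S. Yu. Pilyugin and S. Tikhomirov. Lipschitz shadowing implies structural stability. *Nonlinearity* 23, 2010.

[PR08] S. Yu. Pilyugin and J. Rieger. Shadowing and inverse shadowing in set-valued dynamical systems. Hyperbolic case. *Topol. Methods Nonlinear Anal.* 32, 2008.

[PT09] G. Pola and P. Tabuada. Symbolic models for nonlinear control systems: Alternating approximate bisimulations. *SIAM J. Control Optim.* 48, 2009.

[Rob76] S. M. Robinson. Stability theory for systems of inequalities, Part II. *SIAM J. Numer. Anal.* 13, 1976.

[RWR17] G. Reissig, A. Weber and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Automat. Control* 62, 2017.

[SAG+26] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati and A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.

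[Sak94] K. Sakai. Pseudo-orbit tracing property and strong transversality of diffeomorphisms on closed manifolds. *Osaka J. Math.* 31, 1994.

[SMM+26] A. Saoud, A. Makdesi, M. Maghenem, A. Girard and M. Arcak. Complete abstractions of monotone control systems: From model-based to data-driven systems. arXiv:2608.06689, 2026.

[SW16] Y. Solomon and B. Weiss. Dense forests and Danzer sets. *Ann. Sci. Éc. Norm. Supér.* 49, 2016.

[SZL24] B. Samari, M. Zaker and A. Lavaei. Abstraction-based control of unknown continuous-space models with just two trajectories. arXiv:2412.03892, 2024.

[Tab08] P. Tabuada. An approximate simulation approach to symbolic control. *IEEE Trans. Automat. Control* 53, 2008.

[Tik15] S. Tikhomirov. Hölder shadowing on finite intervals. *Ergodic Theory Dynam. Systems* 35, 2015.

[ZPMT12] M. Zamani, G. Pola, M. Mazo Jr. and P. Tabuada. Symbolic models for nonlinear control systems without stability assumptions. *IEEE Trans. Automat. Control* 57, 2012.
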